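# The Feedback Learned by Distributed Q-Learning for Stochastic LQ Control Can Have a Cost with No Finite Moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines the closed loop formed when the iterates of centralized or distributed Q-learning control a linear system with Gaussian multiplicative noise. We construct a two-state plant with arbitrarily small noise on which every positive moment of the cost is infinite, even if the gain is cut off. This holds for all matrix sensor gains, all symmetric mixing weights and all deterministic Robbins–Monro learning rates for which the iterates converge to the correct value with positive probability. For positive scalar sensor gains, suitably bounded learning rates of order $k^{-\gamma}$ with $1/2<\gamma<1$, and a finite cut-off above the optimal gain, the worst-case probability that the cost exceeds $t$ is $\exp(-\Theta((\log t)^{1-\gamma^2}))$. A fourth-moment criterion shows that mean-square stability also fails on an open set of well-posed scalar plants.

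**Key words:** Q-learning, stochastic control, multiplicative noise, mean-square stabilization, lower bounds.

## 1 Introduction

Linear systems with multiplicative noise describe fading channels, random sampling and uncertain actuators. Their linear-quadratic (LQ) theory goes back to Wonham [1]. Athans-Ku-Gershwin [2] found that the expected cost can be made finite only if the noise is below a threshold. In this theory the noise statistics are known, and a controller is acceptable only if it stabilizes the plant in mean square.

For unknown statistics, Du-Meng-Zhang [3] introduced a Q-learning algorithm that converges almost surely (a.s.) on every well-posed problem. They proved that the feedback computed from its iterates has a.s. finite cost. After their Theorem 1.3 they suggested that cutting off large gains might give mean-square stability as well, and left this open. Zhang-Xu-Li [4], following Bianchi-Fort-Hachem [5], distributed the algorithm over a sensor network. They aim at the expected cost over mean-square summable controls, while their theorems concern a.s. convergence of the iterates. It is natural to ask whether these theorems extend to admissibility of the feedback that the sensors compute.

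The closest negative results that we know concern other quantities. Chen-Maguluri-Zubeldia [6] showed that multiplicative noise can rule out sub-exponential tails for the iterates of stochastic approximation. This does not settle the question, since a large Q-matrix may still give a good gain and a cut-off bounds the gain. Ayesta-Foss-Jonckheere-Puricelli [7] showed that Q-learning can be unstable in a queueing model with infinitely many states.

We show that the extension is impossible, and we determine what holds in its place.

- On one plant with arbitrarily small noise, convergence of the algorithm forces every positive moment of the cost to be infinite, for all deterministic Robbins–Monro learning rates and all cut-offs (Theorem 1). This answers the question of [3] in the negative. Without a cut-off, the same happens on a plant that is stable in open loop.
- For positive scalar sensor gains, polynomial learning rates and a finite cut-off, we bound the tail of the cost on every well-posed plant, and give a plant attaining the bound (Theorem 2).
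- On scalar plants, a convergent algorithm fails in mean square whenever the gain minimizing the *fourth* moment is exponentially unstable in mean square and is not cut off (Theorem 3).

The proofs use the ODE method [8] and the change of measure of large deviations [9]. The idea that an early run of expansive samples governs the tails of the iterates appears in [6], and smoothing a contraction norm is an idea from [10]. The new ingredient is an unbounded family of Q-matrices with a small but destabilizing gain. The algorithm takes far longer to leave this family than to enter it.

Section 2 states the problem and collects the tools. Section 3 proves the three theorems, Section 4 works out an example, and Section 5 concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $e_j$ is a coordinate vector, and $\mathbf 1$ is the vector of ones. Symmetric matrices are compared in the semidefinite order. The positive constants $c,C$ may change from line to line but do not depend on the horizon.

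## 2 Problem Formulation and Preliminaries

### 2.1 Problem Formulation

As in [4], let
$$x(k+1)=A(k)x(k)+B(k)u(k),\qquad A(k)=A+\bar A\omega(k),\quad B(k)=B+\bar B\omega(k),$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and the $\omega(k)$ are independent $N(\mu,\sigma^2)$ variables with $\sigma>0$. Let $\mathcal F_k$ be generated by $\omega(0),\dots,\omega(k-1)$. For $Q,R>0$ the realized cost is
$$J=\sum_{k\ge0}\big[x(k)^TQx(k)+u(k)^TRu(k)\big].$$
The problem is *well-posed* if $\mathbb EJ$ can be made finite from every initial state. A control is *admissible* if $\mathbb E\sum_k\|u(k)\|^2<\infty$.

Put $\Upsilon(k)=[A(k)\ B(k)]$ and $\Sigma=\mathrm{diag}(Q,R)$. For a square matrix $G$ partitioned according to $(x,u)$, define
$$\Pi(G)=G_{xx}-G_{xu}G_{uu}^\dagger G_{ux},\qquad \Gamma(G)=-G_{uu}^\dagger G_{ux},$$
$$Y_k(G)=\Sigma+\Upsilon(k)^T\Pi(G)\Upsilon(k)-G.$$
Sensors $i=1,\dots,N$ run
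$$G_i(k+1)=\sum_jw_{ij}G_j(k)+\alpha(k)L_iY_k(G_i(k)).\tag{1}$$
We write $S(k)=\sum_{s<k}\alpha(s)$ and $\tau(k)=\alpha(k)(1+\omega(k)^2)$. The following is assumed throughout.

**(A1)** The matrix $W=(w_{ij})$ is symmetric and stochastic, with $\lambda:=\|W-\mathbf 1\mathbf 1^T/N\|<1$. The real matrices $L_i$ satisfy $\sum_iL_i=NI$. The initial matrices and the learning rates $\alpha(k)\in[0,1]$ are deterministic, with $\sum\alpha(k)=\infty$ and $\sum\alpha(k)^2<\infty$.

**Remark 1.** The case $N=1$ is the algorithm of [3]. In [4] the edges carry unit weights, and the consensus proof uses geometric mixing. Unit weights give $W$ an eigenvalue at most $-1$ as soon as there is an edge, so we assume the mixing property directly.

The plant is controlled by any one of the sensors, labelled 1:
$$u(k)=K(k)x(k),\qquad K(k)=\chi(k)\Gamma(G_1(k)),\tag{2}$$
where $\chi(k)\in[0,1]$ is $\mathcal F_k$-measurable. We speak of a *cut-off at level* $r\in(0,\infty]$ if $\chi(k)$ is a function of $\Gamma(G_1(k))$, equals 1 when $\|\Gamma(G_1(k))\|\le r$, and ensures $\|K(k)\|\le r$. The level $r=\infty$ means no cut-off.

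### 2.2 Preliminaries

For $G\ge0$, $x^T\Pi(G)x$ is the minimum over $u$ of the quadratic form of $G$ at $(x,u)$. Hence $\Pi$ is monotone, homogeneous and superadditive on such matrices, and $0\le\Pi(G)\le G_{xx}$.

**Lemma 1** ([3], Theorems 1.1 and 1.3). *The problem is well-posed if and only if $P=\Pi(\Sigma+\mathbb E[\Upsilon(k)^TP\Upsilon(k)])$ has a solution $P>0$. In that case the optimal gain is $K^*=\Gamma(G^*)$, where $G^*=\Sigma+\mathbb E[\Upsilon(k)^TP\Upsilon(k)]$. If moreover $N=1$ and $G_1(0)\ge0$, then $G_1(k)\to G^*$ a.s., and (2) with $\chi\equiv1$ gives $J<\infty$ a.s.*

We use two further conditions where indicated.

**(A2)** The problem is well-posed, and with positive probability $G_i(k)\to G^*$ for all $i$.

**(A3)** For all $i$, $L_i=\ell_iI$ with $\ell_i>0$, $G_i(0)\ge0$, and $\ell_i\sup_k\alpha(k)<w_{ii}$.

Condition (A2) is weaker than the conclusion of the main theorem of [4], which we do not use. On a well-posed problem, (A2) holds in the setting of Lemma 1, and also under (A3) by Lemma 5 below.

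**Lemma 2.** *Let $X$ be Gaussian, possibly constant, and let $M=\max\{|\mathbb EX|,\sqrt{\mathrm{Var}X}\}>0$. Then $\mathbb E|X|^{-1/2}\le(2M/9)^{-1/2}$.*

**Proof.** The constant case is clear. Otherwise the density is at most $(2\pi\mathrm{Var}X)^{-1/2}$ everywhere, and at most $(t\sqrt{2\pi e})^{-1}$ at distance $t$ from the mean. It is therefore at most $1/(2M)$ on $[-M/2,M/2]$. Thus
$$\mathbb E|X|^{-1/2}\le\sqrt{2/M}+\int_{-M/2}^{M/2}\big(|t|^{-1/2}-\sqrt{2/M}\big)\frac{dt}{2M}=\frac3{\sqrt{2M}}.\qquad\square$$

The iterates that we follow become unbounded, so we normalize them. Let $m=1$, $\bar G=\frac1N\sum_iG_i$ and $h=\bar G_{uu}$. When $h>0$, put
$$z=(Z,\eta)=(\bar G/h,\,1/h),\qquad D=\frac1h\Big(\sum_i\|G_i-\bar G\|_F^2\Big)^{1/2}.$$
The point $z$ lies in the affine space $\{Z_{uu}=1\}$, and $|z|$ denotes the Euclidean norm of its entries. With $\Upsilon$ evaluated at the noise value $\omega$, define the polynomial maps
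$$y(z,\omega)=\eta\Sigma+\Upsilon^T\Pi(Z)\Upsilon-Z,\qquad f(z,\omega)=(y-y_{uu}Z,\,-y_{uu}\eta).$$
Let $y^\nu,f^\nu$ be their averages under a noise law $\nu$. If $\dot G=\mathbb E_\nu Y_k(G)$ and $G_{uu}>0$, then the normalization of $G$ solves $\dot z=f^\nu(z)$.

**Lemma 3.** *Let $m=1$ and $M,\varepsilon>0$. The following holds for all small enough $\varepsilon'>0$. Suppose that $\sum_{k\ge k_0}\alpha(k)^2\le\varepsilon'$, $h(k_0)>0$ and $D(k_0)\le\varepsilon'$. Suppose that each $\omega(k)$, $k\ge k_0$, is independent of $\mathcal F_k$ and has a law $\nu_k$ with fourth moment at most $M$. Then, with probability at least $3/4$, for all $k_0\le j\le k$ up to and including the first time that $|z|>M$, we have $h(k)>0$, $D(k)\le\varepsilon$ and*
$$\Big|z(k)-z(j)-\sum_{s=j}^{k-1}\alpha(s)f^{\nu_s}(z(s))\Big|\le\varepsilon,\tag{3}$$
$$\Big|\log\frac{h(k)}{h(j)}-\sum_{s=j}^{k-1}\alpha(s)y_{uu}^{\nu_s}(z(s))\Big|\le\varepsilon.\tag{4}$$

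**Proof.** A superscript $+$ denotes the next iterate. If $|z|\le M$ and $D\le1/2$, the matrices $G_i/h$ are bounded and have $uu$-entry at least $1/2$. The map $\Pi$ is Lipschitz on that set. Since $\sum L_i=NI$, we get $\bar G^+/h=Z+\alpha y+O(\tau D)$. When $\tau$ is below a constant depending on $M$, it follows that $h^+>0$ and
$$z^+=z+\alpha f+O(\tau^2+D^2),\quad \log\frac{h^+}h=\alpha y_{uu}+O(\tau^2+D^2),\quad D^+\le\lambda D+C\tau.$$
The last bound gives $(D^+)^2\le\lambda D^2+C\tau^2$.

By Markov's inequality, $\sum_{k\ge k_0}\tau(k)^2\le C\varepsilon'$ with probability at least $7/8$. On this event, for small $\varepsilon'$, induction shows that the estimates apply up to the exit time and that $\sum D(k)^2\le C\varepsilon'$. The remainders thus sum to $O(\varepsilon')$.

The sums of $\alpha(f-f^{\nu_s})$ and $\alpha(y_{uu}-y_{uu}^{\nu_s})$, stopped when $|z|>M$ or $h\le0$, are martingales with variance $O(\varepsilon')$. By Doob's inequality they stay $O(\sqrt{\varepsilon'})$ with probability at least $7/8$. $\square$

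**Lemma 4.** *Let $\varphi(t)$, $t\ge0$, solve $\dot z=F(z)$ for a polynomial field $F$ and converge to an equilibrium with Hurwitz Jacobian. For every $\delta>0$ there is $\varepsilon>0$ with the following property. Suppose that $|z(j_0)-\varphi(0)|\le\varepsilon$, that $\alpha(s)\le\varepsilon$ for $s\ge j_0$, and that*
$$\Big|z(k)-z(j)-\sum_{s=j}^{k-1}\alpha(s)F(z(s))\Big|\le\varepsilon(1+S(k)-S(j))\qquad(j_0\le j\le k\le j_1).$$
*Then $|z(k)-\varphi(S(k)-S(j_0))|\le\delta$ for $j_0\le k\le j_1$.*

**Proof.** We may assume $\delta\le1$. Let $\mathcal B(t)$ be the ball of radius $t$ about the equilibrium. Choose $\delta'\le\delta/3$ so that solutions starting in $\mathcal B(\delta')$ stay in $\mathcal B(\delta/3)$ and converge uniformly. Choose $t_0\ge1$ so that they and $\varphi$ lie in $\mathcal B(\delta'/2)$ from time $t_0$ on. Split the indices into windows over which $S$ increases by between $t_0$ and $t_0+1$, the last possibly shorter.

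The field is Lipschitz on the unit neighbourhood of these solutions. By the discrete Gronwall inequality, $z$ stays within $C\varepsilon$ of $\varphi$ on the first window. On a later window starting in $\mathcal B(\delta')$, it stays within $C\varepsilon$ of the solution issued from its starting point. If $C\varepsilon\le\delta'/2$, each complete window ends in $\mathcal B(\delta')$, and the claim follows by induction. $\square$

## 3 Main Results

We first show that the cost may have no moments, then find its worst-case tail, and finally treat scalar plants.

### 3.1 A Plant Whose Cost Has No Finite Moment

Let $a=20$, $\mu=0$, $0<\sigma\le1/21$, $Q=I$ and $R=1$. Consider the two plants
$$x_1^+=\omega x_1+u,\qquad x_2^+=\omega x_1+ax_2+u,\tag{5}$$
$$x_1^+=\omega x_1-ax_2+u,\qquad x_2^+=\omega x_1+u.\tag{6}$$
With $u=0$ in (6), the moments $m_j=\mathbb Ex_j^2$ satisfy $m_1^+=\sigma^2m_1+a^2m_2$ and $m_2^+=\sigma^2m_1$. They decay geometrically because $\sigma^2(1+a^2)<1$. The input $u=-ax_2$ gives the same dynamics in (5). So both problems are well-posed, and (6) is mean-square stable in open loop.

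**Theorem 1.** *Assume (A1) and (A2). Apply the feedback (2) to plant (5) with any $\chi$, or to plant (6) with $\chi\equiv1$. Then for every $x(0)\ne0$ and every $p>0$,*
$$\limsup_{T\to\infty}\big(\mathbb E\|x(T)\|^p\big)^{1/T}\ge2^p\qquad\text{and}\qquad\mathbb EJ^p=\infty.$$

The proof raises the noise variance on a small initial fraction of the horizon. The sensors then value $x_1$ so highly that they stop counteracting $x_2$, and they do not recover before the horizon ends.

**Proof.** The substitution $u'=u-ax_2$ turns (6) into (5). With $V=I+ae_3e_2^T$, it replaces $G_i$, $L_i$, $\Sigma$ by $V^TG_iV$, $V^TL_iV^{-T}$, $V^TV$. It preserves (1), and (2) with $\chi\equiv1$, whenever all $G_{i,uu}\ne0$. We use these equations only at such times. It therefore suffices to treat (5) with a matrix $\Sigma>0$ satisfying $\Sigma_{11}=\Sigma_{33}=1$ and $\Sigma_{12}=\Sigma_{13}=0$.

Under any causal input, $x(k)\ne0$ a.s. Indeed, if $x_1\ne0$ then $x_1^+\ne0$ a.s., and if $x_1=0$ then $x_2^+-x_1^+=ax_2\neq0$.

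*Step 1: the mean dynamics.* Write $f^w$ for the field under the law $N(0,w)$. Let $\pi_{jl}$ be the entries of $\Pi(Z)$ and let $\pi$ be their sum. Then $\dot z=f^w(z)$ reads
$$\dot Z=\eta\Sigma+\begin{bmatrix}w\pi&0&0\\0&a^2\pi_{22}&a(\pi_{21}+\pi_{22})\\0&a(\pi_{12}+\pi_{22})&\pi\end{bmatrix}-(\pi+\eta)Z,\qquad\dot\eta=-(\pi+\eta-1)\eta.$$
Also $y_{uu}=\pi+\eta-1$, which does not depend on the noise.

The point $z_w=(\mathrm{diag}(w,0,1),0)$ is an equilibrium of $f^w$. In the order $\eta,Z_{12},Z_{21},Z_{13},Z_{31},Z_{22},Z_{11},Z_{23},Z_{32}$, its Jacobian is triangular. The diagonal entry is $1-w$ for $\eta$, $a^2-w$ for $Z_{22}$, and $-w$ for the other variables. We need two trajectories.

First, let $v>a^2$, so that $z_v$ is Hurwitz for $f^v$. Solve $\dot G=\mathbb E_{N(0,v)}Y_k(G)$ from $G^*$. The solution is symmetric, satisfies $G\ge\Sigma$ and $G_{12}=G_{13}=0$, and exists for all time since $\Pi$ has linear growth on this set. From $0\le\Pi(G)_{22}\le G_{22}$ we get $G_{22},G_{23}=O(e^{(a^2-1)t})$. Moreover,
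$$\dot G_{11}\ge(v-1)G_{11},\qquad \tfrac d{dt}(G_{11}-vG_{33})=1-v-(G_{11}-vG_{33}).$$
Hence the normalization $\varphi(t)$ of this solution tends to $z_v$.

Second, let $\mathcal M=\{\eta=0,\ Ze_2=0\}$. On $\mathcal M$ we have $\pi_{12}=\pi_{22}=0$, so $f^{\sigma^2}$ is tangent to $\mathcal M$. The equilibrium $z_{\sigma^2}$ is Hurwitz for the restricted field. The solution $\psi$ of this field from $z_v$ is $z_{w(t)}$ with $\dot w=w(\sigma^2-w)$, and it tends to $z_{\sigma^2}$.

*Step 2: the distance to $\mathcal M$.* Let $z^\circ$ be the orthogonal projection of $z$ on $\mathcal M$. Put $g=1+(\sum_i\|G_ie_2\|^2)^{1/2}$ and $\zeta=g/h$. Then
$$|z-z^\circ|\le\zeta\le(1+\sqrt N)|z-z^\circ|+D.\tag{7}$$
Since $\Upsilon(k)e_2=ae_2$, every $G$ with $G_{uu}\neq0$, symmetric or not, satisfies
$$Y_k(G)e_2=\Sigma e_2+a\Upsilon(k)^T\big[I\ \ {-G_{xu}/G_{uu}}\big]Ge_2-Ge_2.$$
The gains $L_i$ act on the left, so they do not mix columns. Thus, whenever $\|G_{i,xu}\|<G_{i,uu}$ for all $i$,
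$$g(k+1)\le\big(1+c_1\alpha(k)(1+|\omega(k)|)\big)g(k).\tag{8}$$
Here $c_1$ depends only on $a$, $\Sigma$, $N$ and the $L_i$, and in particular not on $v$.

*Step 3: the change of measure.* Put $c_2=2c_1+2$. Take any integer $b\geq2$ so large that $v=4c_2b^2$ satisfies $v>a^2$ and $c_1(1+\sqrt v)+2\le v/2$. By the Cauchy–Schwarz inequality, $S(k)=O(\sqrt k)$. Hence there are infinitely many $T_0$ such that
$$S(T)\le b^2S(T_0),\qquad T:=b^3T_0.\tag{9}$$
Otherwise $S(b^{3j}T_0)$ would grow at least like $b^{2j}$ for some $T_0$.

We choose the remaining constants in the following order.

1. Take $\delta\le1/2$ such that, if $D\le\delta$ and $|z-z_w|\le2\delta$ for some $w\in[\sigma^2,v]$, then for all $i$
$$\|G_{i,xu}\|<G_{i,uu},\qquad\|\Gamma(G_i)\|\le\sigma,\qquad y_{uu}\ge w-2.\tag{10}$$
2. Take $M\ge3v^2$ with $|\varphi|,|\psi|\le M-1$. Let $\Lambda\ge1$ be a Lipschitz constant of $f^{\sigma^2}$ on $\{|z|\le M\}$.
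3. Let $\varepsilon_2$ be given by Lemma 4 for $\psi$ and $\delta$. Take $\delta_1>0$ with $e^2(3+2\sqrt N)\delta_1\le\min\{\delta,\varepsilon_2/\Lambda\}$.
4. Let $\varepsilon_1$ be given by Lemma 4 for $\varphi$ and $\delta_1$. Put $\varepsilon=\min\{\varepsilon_1,\varepsilon_2,\delta_1\}$, and take $\varepsilon'\le\varepsilon^2$ as in Lemma 3.

For all large $k_0$ we have $\sum_{k\ge k_0}\alpha(k)^2\le\varepsilon'$, and by (A2) the event
$$\mathcal A=\{h(k_0)>0,\ |z(k_0)-\varphi(0)|\le\varepsilon,\ D(k_0)\le\varepsilon'\}$$
has positive probability. Define $\tilde{\mathbb P}$ by conditioning on $\mathcal A$ and giving $\omega(k)$ the law $N(0,v)$ for $k_0\le k<T_0$. Later samples keep their true law.

By Kolmogorov's inequality we can fix $k_0$, independently of $T_0$, so large that with $\tilde{\mathbb P}$-probability at least $15/16$,
$$c_1\Big|\sum_{s=j}^{k-1}\alpha(s)\big(|\omega(s)|-\tilde{\mathbb E}|\omega(s)|\big)\Big|\le1\qquad(k_0\le j\le k).\tag{11}$$
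Fix $k_1\geq k_0$ such that $|\varphi(S(k)-S(k_0))-z_v|\le\delta_1$ for $k\ge k_1$. From now on $T_0>k_1$ satisfies (9) and $S(T_0)\ge2S(k_1)$.

*Step 4: the gain stays small.* Work on the intersection of (11) with the event of Lemma 3, which has $\tilde{\mathbb P}$-probability at least $11/16$. By Lemma 4, $z$ follows $\varphi$ within $\delta_1$ until time $T_0$, and in particular it does not leave $\{|z|\le M\}$. Thus $|z(k)-z_v|\le2\delta_1$ for $k_1\le k\le T_0$. By (7), $\zeta(k_1)\le(3+2\sqrt N)\delta_1$.

We claim that for $k_1\le k\le T$, the point $z(k)$ is within $2\delta$ of some $z_w$ with $w\in[\sigma^2,v]$. This is known for $k\le T_0$. Suppose it holds before some time $k\in(T_0,T]$. Then (4), (8), (10) and (11) give, for $k_1\le j\le k$,
$$\log\frac{\zeta(j)}{\zeta(k_1)}\le2-\frac v2\big(S(\min\{j,T_0\})-S(k_1)\big)+c_2\max\{S(j)-S(T_0),0\}\le2.$$
The last inequality uses $c_2S(T)\le\frac v4S(T_0)\le\frac v2(S(T_0)-S(k_1))$. Hence $\zeta(j)\le\min\{\delta,\varepsilon_2/\Lambda\}$.

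Project (3) on $\mathcal M$ and replace $z(s)$ by $z^\circ(s)$ inside the field. This shows that $z^\circ$ satisfies the hypothesis of Lemma 4 on $[T_0,k]$, for $\psi$ and $\varepsilon_2$. So $z^\circ(k)$ is within $\delta$ of $\psi$, and (7) completes the induction. By (10),
$$\|K(k)\|\le\sigma\qquad(k_1\le k\le T).\tag{12}$$

*Step 5: the state grows.* Suppose that $\|K(k)\|\le\sigma$. Given $\mathcal F_k$, the variable $x_2(k+1)$ is Gaussian with mean $(a+K_2)x_2+K_1x_1$ and standard deviation at least $\sigma|x_1|$. The absolute mean and the standard deviation sum to at least $19|x_2|$, and they do not both vanish. Hence $x_2(k+1)\ne0$ a.s., and Lemma 2 gives
$$\tilde{\mathbb E}\big[|x_2(k+1)|^{-1/2}\,\big|\,\mathcal F_k\big]\le(2|x_2(k)|)^{-1/2}.$$
The law of the process up to time $k_1+1$ does not depend on $T_0$. So there is $c>0$ such that $\|K(k_1)\|\le\sigma$ and $|x_2(k_1+1)|<c$ occur together with probability at most $1/16$. From time $k_1+1$ on, $(2^{-k}|x_2(k)|)^{-1/2}$ is a supermartingale if we set it to zero after the first violation of (12). By Markov's inequality, outside a further event of probability $1/16$, (12) implies $|x_2(T)|\ge c'2^T$, with $c'>0$ independent of $T$.

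Also $\sum_{k_0\le k<T_0}\omega(k)^2\le16vT_0$ with probability at least $15/16$. All these events hold together with $\tilde{\mathbb P}$-probability at least $1/2$. The ratio of the $N(0,\sigma^2)$ density to the $N(0,v)$ density is at least $e^{-\omega^2/(2\sigma^2)}$. Therefore
$$\mathbb P\big(|x_2(T)|\ge c'2^T\big)\ge\tfrac12\mathbb P(\mathcal A)e^{-8vT_0/\sigma^2}=\tfrac12\mathbb P(\mathcal A)\exp\Big(-\frac{32c_2T}{b\sigma^2}\Big)$$
for infinitely many $T$. Since $b$ is arbitrarily large, the first assertion follows. The second follows from $J\ge\|x(T)\|^2$. $\square$

**Remark 2.** On plant (5), under the hypotheses of Theorem 1, a feedback (2) that keeps the state a.s. bounded is not admissible. Indeed, admissibility and $\mathbb E(x_1^+)^2=\sigma^2\mathbb Ex_1^2+\mathbb Eu^2$ would give $\mathbb E\sum x_1(k)^2<\infty$. Boundedness gives $x_2(k)=-\sum_{j\ge1}a^{-j}x_1(k+j)$, so $\sum x_2(k)^2\le\sum x_1(k)^2$. This would force $\mathbb EJ<\infty$.

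**Remark 3.** The theorem allows the exact initialization $G_i(0)=G^*$. For (5), the proof uses only that $K(k)$ is causal and that $\|K(k)\|\le\sigma$ when all $\Gamma(G_i(k))$ are close enough to zero. It thus also covers entrywise saturation, averaging of the sensors' gains, and replacement of a large gain by a known stabilizing one. It does not cover a switch to a known stabilizing gain triggered by a large *state*, as used for additive noise in [11].

### 3.2 The Worst-Case Tail of the Cost

We now determine how far a.s. finiteness of the cost can be strengthened. We begin with a drift inequality for the iterates.

**Lemma 5.** *Let the problem be well-posed and assume (A1) and (A3). Put $E_i=(G^*)^{-1/2}(G_i-G^*)(G^*)^{-1/2}$. For a suitable even integer $q$, the function $\Psi=1+\sum_i\mathrm{tr}E_i^q$ satisfies*
$$\frac{\Psi(k+1)}{\Psi(k)}\le1+\alpha(k)\xi(k)+C\big(\tau(k)^2+\tau(k)^q\big),\tag{13}$$
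*where $|\xi(k)|\le C(1+\omega(k)^2)$ and $\mathbb E[\xi(k)|\mathcal F_k]\le-c(1-1/\Psi(k))$. In particular, $G_i(k)\to G^*$ a.s.*

**Proof.** By (A3) all iterates are positive semidefinite. Choose $\beta\in(0,1)$ with $G^*-\Sigma\le\beta G^*$, and an even $q$ with $\beta':=(n+m)^{1/q}\beta<1$. Let $\hat Y_i=(G^*)^{-1/2}Y_k(G_i)(G^*)^{-1/2}$. Then $\|\hat Y_i\|\le C(1+\omega^2)(1+\|E_i\|)$.

Apply $\Pi$ to $\max\{1-\|E_i\|,0\}G^*\le G_i\le(1+\|E_i\|)G^*$. This gives $\|\mathbb E[\hat Y_i|\mathcal F_k]+E_i\|\le\beta\|E_i\|$. By Hölder's inequality for traces,
$$\mathbb E[\mathrm{tr}(E_i^{q-1}\hat Y_i)|\mathcal F_k]\le-(1-\beta')\,\mathrm{tr}E_i^q.$$
Since $\mathrm{tr}X^q$ is convex on symmetric matrices and $W$ is doubly stochastic,
$$\Psi^+\le1+\sum_i\Big[(1-w_{ii})\,\mathrm{tr}E_i^q+w_{ii}\,\mathrm{tr}\big(E_i+\alpha\ell_i\hat Y_i/w_{ii}\big)^q\Big].$$
Expanding the power gives (13) with $\xi=q\Psi^{-1}\sum_i\ell_i\,\mathrm{tr}(E_i^{q-1}\hat Y_i)$.

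It follows that $\mathbb E[\Psi^+|\mathcal F_k]\le(1+C\alpha^2)\Psi-c\alpha(\Psi-1)$. By the Robbins–Siegmund theorem [12], $\Psi$ converges and $\sum\alpha(\Psi-1)<\infty$ a.s. Hence $\Psi\to1$. $\square$

**Theorem 2.** *Assume (A1) and (A3). Let $\alpha(k)$ be nonincreasing and lie between two positive multiples of $(k+1)^{-\gamma}$, where $1/2<\gamma<1$.*

*(a) For every well-posed problem, every $x(0)$ and every cut-off at a finite level $r>\|K^*\|$, there is $c>0$ such that*
$$\mathbb P(J>t)\le\exp\big(-c(\log t)^{1-\gamma^2}\big)\quad\text{for all large }t.$$

*(b) Consider the well-posed problem*
$$x_1^+=\omega x_1+u,\quad x_2^+=20x_2+u,\quad\omega\sim N(0,0.81),\quad Q=I,\quad R=1,$$
*with $G_i(0)=I$ and a cut-off at any level $r\le\infty$. There is $C$ such that*
$$\max_{x(0)\in\{e_1,e_2\}}\mathbb P(J>t)\ge\exp\big(-C(\log t)^{1-\gamma^2}\big)\quad\text{for all large }t.$$

**Proof.** (a) Put $V(k)=x(k)^TPx(k)$. The optimal gain decreases $V$ in conditional mean by at least $x^TQx$. So there are $\varepsilon>0$ and $\vartheta\in(0,1)$ such that $\Psi(k)\le1+\varepsilon$ implies $\chi(k)=1$ and $\mathbb E[V(k+1)|\mathcal F_k]\le\vartheta V(k)$. Call the other times *bad*, and let $n_b(T)$ count those before $T$. Since $\|K\|\le r$, at bad times the same inequality holds with $\Lambda\vartheta$ in place of $\vartheta$, for some $\Lambda\geq2$. Thus $V(T)\vartheta^{-T}\Lambda^{-n_b(T)}$ is a supermartingale. Taking $\delta>0$ with $\Lambda^\delta\le\vartheta^{-1/3}$, we obtain
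$$\mathbb P(V(T)>\vartheta^{T/3})\le V(0)\vartheta^{T/3}+\mathbb P(n_b(T)>\delta T).\tag{14}$$

To bound the last term, let $U(k)=\log(\Psi(k+1)/\Psi(k))$. By (13),
$$U\le q\log(1+C\tau),\qquad U\le\alpha\xi+C\min\{\tau,\tau^2\}.$$
Let $T_0<T$ be large and put $\theta=c_0/\alpha(T_0)\ge1$. The constant $c_0$ is chosen so small that the Gaussian integrals below are finite. For $k\ge T_0$, the second bound and $e^s\le1+s+s^2e^{|s|}$ give
$$\mathbb E[e^{\theta U(k)}|\mathcal F_k]\le\exp\big(-c\theta\alpha(k)1_{\{k\text{ bad}\}}+C\theta^2\alpha(k)^2\big).$$
For $k<T_0$, we have $1+C\tau(k)\le\frac{\alpha(k)}{\alpha(T_0)}e^{C\alpha(T_0)(1+\omega(k)^2)}$, so the first bound gives
$$\mathbb E[e^{\theta U(k)}|\mathcal F_k]\le C\big(\alpha(k)/\alpha(T_0)\big)^{q\theta}.$$
Both $\sum_{k<T_0}\log(\alpha(k)/\alpha(T_0))$ and $\theta^2\sum_{k\ge T_0}\alpha(k)^2$ are $O(T_0)$. Iterating the conditional bounds and using $\Psi(T)\ge1$, we find
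$$\mathbb E\exp\big(c\theta\alpha(T)(n_b(T)-T_0)\big)\le e^{C\theta T_0},$$
with $c,C$ independent of $T_0$ and $T$. Take $T_0=\lceil c''T^{1-\gamma}\rceil$ with $c''$ small. Then $\theta$ has order $T^{\gamma(1-\gamma)}$, and Markov's inequality gives $\mathbb P(n_b(T)>\delta T)\le\exp(-cT^{1-\gamma^2})$ for large $T$.

Finally, $J\le C\sum_kV(k)$ and $\mathbb EV(k)\le\Lambda^kV(0)$. Let $T_1=\lfloor\log t/(2\log\Lambda)\rfloor$. The part of the cost before $T_1$ exceeds $t/2$ with probability $O(t^{-1/2})$. By (14), the rest is bounded by a constant outside an event of probability at most $C\sum_{T\ge T_1}\exp(-cT^{1-\gamma^2})$. This proves (a).

(b) The input $u=-20x_2$ shows that the problem is well-posed. Let $\ell_-$ and $\ell_+$ be the least and greatest $\ell_i$. Define the nondecreasing matrix sequence
$$H(0)=I,\qquad H(k+1)=H(k)+\ell_-\alpha(k)\Upsilon(k)^T\Pi(H(k))\Upsilon(k).$$
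Induction in (1) gives $G_i(k)\ge\prod_{s<k}(1-\ell_+\alpha(s))H(k)$. Also $\Upsilon(k)e_2=20e_2$ and $\Pi(G)_{22}\le G_{22}$. Hence there is $c_3>0$ such that, on every sample path,
$$G_{i,33}(k)\ge e^{-c_3S(k)}H_{33}(k),\qquad G_{i,22}(k)\le e^{c_3S(k)}.$$
By positive semidefiniteness, the second component of the gain satisfies
$$K_2(k)^2\le G_{1,22}(k)/G_{1,33}(k)\le e^{2c_3S(k)}/H_{33}(k).\tag{15}$$

For large $T$, let $T_0$ be the least even integer above $S(T)$, and put $v=e^{4c_3}/(\ell_-\alpha(T_0))$. Impose the constraints
$$(-1)^k\omega(k)\in[\sqrt v,2\sqrt v]\qquad(k<T_0).\tag{16}$$
For $s,s'\in[1,2]$ and real $X,X'$, the identity
$$s'(X+sX')^2+s(X-s'X')^2=(s+s')(X^2+ss'X'^2)$$
implies $(X+sX')^2+(X-s'X')^2\ge X^2+X'^2$. So two consecutive vectors $(\omega(k),0,1)^T$ obeying (16) have outer products whose sum is at least $v\Delta$, where $\Delta=\mathrm{diag}(1,0,1/v)$. Consequently, for $k+2\le T_0$ and $\varrho>0$,
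$$H(k)\ge\varrho\Delta\quad\Longrightarrow\quad H(k+2)\ge\varrho\,\ell_-\alpha(k+1)v\,\Delta.$$
We start from $H(0)\ge\Delta$. Each factor $\ell_-\alpha(k+1)v$ is at least $e^{4c_3}$, and the first two are at least $cv$. For the times $k=2,3$ we use instead
$$H_{33}(2)\ge\ell_-\alpha(1)\min_u\big[u^2+\ell_-\alpha(0)(\omega(0)+u)^2\big]\ge cv.$$
Together these give $H_{33}(k)\ge cv\,e^{2c_3\min\{k,T_0\}}$ for $k\ge2$.

Since $S(k)\le\min\{k,T_0\}$ for $k\le T$, and $v\to\infty$ with $T$, (15) gives $|K_2(k)|\le1$ for $2\le k\le T$. Directly, $K(0)=0$ and $|K_2(1)|\le20\alpha(0)\ell_1/(1+2\alpha(0)\ell_1)<10$. Thus $|K_2(k)|\le10$ for all $k\le T$, and this uses only the constraints before time $k$.

The closed-loop matrix at time $k$ has determinant $d(k)=(20+K_2(k))\omega(k)+20K_1(k)$. Add to (16) the constraints $|d(k)|\ge2$ for $k<T_0$. Each removes an interval of length at most $0.4$ from the allowed values of $\omega(k)$. All the constraints therefore hold with probability at least $e^{-CvT_0}\ge\exp(-CT^{1-\gamma^2})$.

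For $T_0\le k<T$, the conditional standard deviation of $d(k)$ is then at least 9. Lemma 2 gives $\mathbb E[|d(k)|^{-1/2}|\mathcal F_k]\le2^{-1/2}$. By Markov's inequality, $\prod_{k<T}|d(k)|\ge2^{T-2}$ with conditional probability at least $1/2$. The gains do not depend on $x(0)$. By Hadamard's inequality, $\|x(T)\|^2\ge2^{T-2}$ on this event for $x(0)=e_1$ or $x(0)=e_2$. Taking $T=\lceil\log_2t\rceil+3$ proves (b). $\square$

**Remark 4.** In the setting of part (a), all moments of $\log(1+J)$ are finite. For the decay rate $\gamma=0.6$ used in [4], the worst-case tail exponent is $0.64$.

### 3.3 Scalar Plants

The plants above have a special structure. We now show that the second moment fails on an open set, already for $n=m=1$. Suppose that $\mathbb EB(k)^2>0$, and put $X_K=A(k)+B(k)K$. For $j=2,4$, let $\kappa_j$ be the unique minimizer of $\mathbb EX_K^j$, and define
$$\rho_2=\mathbb EX_{\kappa_2}^2,\qquad\rho_4=\mathbb EX_{\kappa_4}^2.$$
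The problem is well-posed exactly when $\rho_2<1$ [2].

**Theorem 3.** *Let $n=m=1$ and $\mathbb EB(k)^2>0$. Assume (A1), (A2) and $\rho_4>1$. For every cut-off at a level $r\in(|\kappa_4|,\infty]$ and every $x(0)\ne0$,*
$$\liminf_{T\to\infty}\big(\mathbb Ex(T)^2\big)^{1/T}\ge\rho_4.$$

**Proof.** No $X_K$ vanishes identically, since otherwise $\rho_4=0$. Hence $x(k)\ne0$ a.s. Let $\nu$ have density $X_{\kappa_4}^2/\rho_4$ with respect to the true noise law, and put $\Xi=\mathbb E_\nu[\Upsilon^T\Upsilon]$. The first-order condition $\mathbb E[B(k)X_{\kappa_4}^3]=0$ shows that
$$\Gamma(\Xi)=\kappa_4,\qquad\Pi(\Xi)=\mathbb EX_{\kappa_4}^4/\rho_4\ge\rho_4>1.$$
The solution of $\dot G=\Sigma+\Pi(G)\Xi-G$ from $G^*$ is
$$G(t)=e^{-t}G^*+(1-e^{-t})\Sigma+s(t)\Xi,$$
where $s(0)=0$ and $\dot s=\Pi(G)-s\ge Q+(\Pi(\Xi)-1)s$. Thus $s\to\infty$, and the normalization of $G$ tends to $(\Xi/\Xi_{uu},0)$. The field $f^\nu$ is
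$$\dot Z=\Pi(Z)(\Xi-\Xi_{uu}Z)+\eta(\Sigma-RZ),\qquad\dot\eta=-\eta\big(\Pi(Z)\Xi_{uu}+\eta R-1\big).$$
Its Jacobian at that limit is triangular with eigenvalues $-\Pi(\Xi)$ and $1-\Pi(\Xi)$, so it is Hurwitz.

By Lemma 2 and the Cauchy–Schwarz inequality, $|X_{\kappa_4}/X_K|^{1/8}$ is bounded in $L^2(\nu)$ for $K$ near $\kappa_4$. Its $\nu$-mean therefore tends to 1 as $K\to\kappa_4$. Given $\epsilon>0$, choose $0<\delta<r-|\kappa_4|$ such that this mean is at most $1+\epsilon$ when $|K-\kappa_4|\le\delta$.

By (A2) and Lemmas 3 and 4, there are $k_0\le k_1$ and an event $\mathcal A\in\mathcal F_{k_0}$ of positive probability with the following property. If $\tilde{\mathbb P}$ conditions on $\mathcal A$ and draws all samples from time $k_0$ on from $\nu$, then with $\tilde{\mathbb P}$-probability at least $3/4$ we have $|K(k)-\kappa_4|\le\delta$ for all $k\ge k_1$.

Put $\hat x(T)=x(T)/\prod_{k=k_0}^{T-1}X_{\kappa_4}(k)$. Changing measure gives
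$$\mathbb Ex(T)^2\ge\mathbb P(\mathcal A)\,\rho_4^{T-k_0}\,\tilde{\mathbb E}\hat x(T)^2.$$
Choose $c>0$ with $\tilde{\mathbb P}(|\hat x(k_1)|<c)\le1/4$. From time $k_1$ on, $(1+\epsilon)^{-k}|\hat x(k)|^{-1/8}$ is a $\tilde{\mathbb P}$-supermartingale if we set it to zero after the gain leaves the $\delta$-neighbourhood of $\kappa_4$. By Markov's inequality, $|\hat x(T)|\ge c'(1+\epsilon)^{-8T}$ with probability at least $1/4$. Hence $\mathbb Ex(T)^2\ge c''\rho_4^T(1+\epsilon)^{-16T}$ for all $T\geq k_1$. Letting $\epsilon\to0$ completes the proof. $\square$

**Remark 5.** Suppose that $\mathbb EB(k)\ne0$, $\bar B\ne0$ and $\rho_2>0$. The first-order condition for $\kappa_2$ then forces $\mathbb EX_{\kappa_2}\ne0$. For Gaussian variables, $\mathbb EX^4=3(\mathbb EX^2)^2-2(\mathbb EX)^4$. So the derivative of $\mathbb EX_K^4$ at $\kappa_2$ is $-8(\mathbb EX_{\kappa_2})^3\,\mathbb EB(k)\ne0$, and $\rho_4>\rho_2$. Scaling $(A,\bar A)$ by $t$ multiplies both numbers by $t^2$. Every such family of plants therefore enters the open set $\{\rho_2<1<\rho_4\}$ strictly before it reaches the uncertainty threshold.

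## 4 Numerical Example

The failures above are carried by rare sample paths, so we evaluate an example in closed form and do not simulate it. Let
$$x(k+1)=ax(k)+\omega(k)u(k),\qquad\omega(k)\sim N(1,1),\qquad Q=R=1,\qquad a>0.$$
For $K=-as$,
$$\mathbb EX_K^2=a^2(1-2s+2s^2),\qquad\mathbb EX_K^4=a^4(1-4s+12s^2-16s^3+10s^4).$$
The first is minimal at $s=1/2$. The second is minimal where $2s^3=(1-2s)^3$, that is, at $s=1/(2+2^{1/3})\approx0.3068$. Hence $\rho_2=a^2/2$ and $\rho_4\approx0.5747a^2$.

The problem is well-posed for $a^2<2$, while $\rho_4>1$ for $a^2\ge1.75$. Since $P\ge1$, we have $|K^*|=aP/(1+2P)\ge a/3>|\kappa_4|$. So Theorem 3 covers every cut-off at a level $r\ge|K^*|$. At $a^2=1.9$, a fixed gain can contract $\mathbb Ex(k)^2$ by the factor $0.95$ per step. Under the feedback learned by any convergent instance of (1), it grows asymptotically by a factor of at least $1.09$ per step.

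## 5 Conclusion

Almost sure convergence of centralized or distributed Q-learning cannot be strengthened to admissibility of the learned feedback, or to finiteness of any positive moment of its cost. No choice of sensor gains, deterministic Robbins–Monro learning rates or gain cut-off changes this. For positive scalar gains, polynomial learning rates and a finite cut-off, Theorem 2 gives the exact worst-case tail exponent. We have not determined the worst-case tail without a cut-off, and data-dependent learning rates remain open.
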